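# A SHORT PROOF OF STRONG CONVERGENCE FOR TWO ALGORITHMS FOR NONEXPANSIVE AND INVERSE-STRONGLY MONOTONE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Liou and Chen gave two algorithms in Hilbert space for finding a fixed point of a nonexpansive mapping that also solves the variational inequality of an inverse-strongly monotone mapping. Assuming that such a point exists, they proved strong convergence under each of three sets of conditions on the parameters. We derive all of these results from one telescoping inequality. The proof is self-contained and uses neither asymptotic regularity nor the weak topology. It also shows that their conditions on the successive differences of the step sizes and of the relaxation parameters can be deleted.

*2020 Mathematics Subject Classification:* 47H05, 47H09, 47J25.

*Key words and phrases:* Halpern iteration, Nonexpansive mapping, Inverse-strongly monotone mapping, Variational inequality, Minimum-norm solution.

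## 1. INTRODUCTION

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. A mapping $S:C\to C$ is *nonexpansive* when
$$\|Sx-Sy\|\le\|x-y\|,\quad\forall x,y\in C,$$
and $F(S)$ stands for its fixed point set. For $\alpha>0$, a mapping $A:C\to H$ is *$\alpha$-inverse-strongly monotone* when
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in C.$$
We write $VI(C,A)$ for the set of $p\in C$ that satisfy the variational inequality
$$\langle Ap,v-p\rangle\ge0,\quad\forall v\in C.$$
The problem is to approximate a point of $\Omega=F(S)\cap VI(C,A)$, which is assumed to be nonempty.

Takahashi and Toyoda [14] obtained weak convergence with the scheme
$$x_{n+1}=\beta_nx_n+(1-\beta_n)SP_C(x_n-\lambda_nAx_n).$$
Iiduka and Takahashi [5] obtained strong convergence by using an anchor $u\in C$, in the manner of Halpern [4]:
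$$x_{n+1}=\alpha_nu+(1-\alpha_n)SP_C(x_n-\lambda_nAx_n).\tag{1.1}$$
Yao, Liou and Chen [17] combined these in two ways, reproduced below as (3.1) and (3.4), and allowed any $u\in H$. Their main results [17, Theorems 3.2 and 3.5] say that both algorithms converge strongly to $P_\Omega u$. They assume that $\alpha_n,\beta_n\in(0,1)$, that
$$\alpha_n\to0,\quad\sum\alpha_n=\infty,\quad\limsup\beta_n<1,\quad\lambda_n\in[a,b]\subset(0,2\alpha),\tag{1.2}$$
and that one of the following holds:

- (C1) $\liminf\beta_n>0$ and $\lambda_{n+1}-\lambda_n\to0$;
- (C2) $\sum|\alpha_{n+1}-\alpha_n|$, $\sum|\beta_{n+1}-\beta_n|$ and $\sum|\lambda_{n+1}-\lambda_n|$ are finite;
- (C3) $\alpha_{n+1}-\alpha_n$, $\beta_{n+1}-\beta_n$ and $\lambda_{n+1}-\lambda_n$ are $o(\alpha_n)$.

Each proof first shows that $x_{n+1}-x_n\to0$. Under (C1) this uses a lemma of Suzuki [13], and under (C2) or (C3) it uses a difference estimate of the kind found in Wittmann [15] and Xu [16]. Several residuals are then shown to vanish. Weak cluster points are placed in $\Omega$ by maximal monotonicity and Opial's property, and a scalar recursion finishes the argument.

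Two known methods shorten parts of such proofs. For averaged iterations, as in (C1), the subsequence technique of Maingé [8] replaces Suzuki's lemma and permits freely varying step sizes; see Aoyama and Kimura [1] and Saejung and Yotkaew [11]. It still requires the analysis of residuals along subsequences, and it does not cover (C2) or (C3), where $\beta_n$ may tend to zero arbitrarily fast. Alternatively, the iterates can be compared with Browder's approximate fixed points [2], as in [9, 12, 16]. Weak compactness can also be avoided; see Kohlenbach [6] and the recent paper of Dumitru and Leuştean [3]. These comparison arguments need asymptotic regularity, that is, convergence of the fixed point residual to zero, as an input.

**Question 1.1.** Can the theorems of [17] be proved without first showing that any residual of the iterates tends to zero?

Our first purpose is to give such a proof. Let $p$ be the fixed point of a nonexpansive mapping $R$ nearest to $u$. For each $\varepsilon>0$ and each bounded set, there is a convex quadratic function $\varphi$ such that
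$$2\langle u-p,Rx-p\rangle\le\varepsilon+\varphi(x)-\varphi(Rx)\tag{1.3}$$
on that set. The left side is the term that the usual proofs work to control, and the difference on the right telescopes along the iteration. The difference estimates, the lemmas of Suzuki and Maingé, the residual limits and the study of weak cluster points all become unnecessary.

Our second purpose is to record what this proof gives at no extra cost. It never compares $\lambda_{n+1}$ with $\lambda_n$, or $\beta_{n+1}$ with $\beta_n$. Hence every condition on these differences can be removed from (C1)–(C3).

**Remark 1.2.** The closest earlier argument known to us is the comparison with Browder's points. It bounds essentially the same inner product by a multiple of $\|x-Rx\|$ plus a small error; see, for example, [3, Lemma 4.2]. Our change is to keep the signed difference in (1.3) and to add $\alpha_n\varphi(x_n)$ to the squared distance. This is analogous to Riesz's proof of the mean ergodic theorem [10] and to the perturbed Lyapunov functions of stochastic approximation [7]. Lemmas 2.1, 2.2 and 2.4 below are standard in substance, and we prove them so that the whole argument is visible.

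## 2. PRELIMINARIES

The projection $P_C$ is nonexpansive, and a point $z\in C$ equals $P_Cw$ exactly when $\langle w-z,z-v\rangle\ge0$ for all $v\in C$. This characterization gives:

(i) if $z=P_Cw$, then $z=P_C[z+\theta(w-z)]$ for all $\theta\ge0$;

(ii) for any $\lambda>0$, we have $p\in VI(C,A)$ if and only if $p=P_C(p-\lambda Ap)$.

Expanding squares gives:

(iii) $I-\lambda A$ is nonexpansive for $0\le\lambda\le2\alpha$;

(iv) $\|\beta x+(1-\beta)y\|^2=\beta\|x\|^2+(1-\beta)\|y\|^2-\beta(1-\beta)\|x-y\|^2$.

Let $S$, $A$ and $\Omega\ne\emptyset$ be as in Section 1. Fix $0<a\le b<2\alpha$ and put
$$c=1-\frac b{2\alpha}>0,\qquad T=P_C\Big(I-\frac a2A\Big),\qquad R=STP_C.$$
Then $R:H\to H$ is nonexpansive. The first lemma compares a projection step with this one mapping.

**Lemma 2.1.** *Let $x\in C$, $e\in H$, $\mu\in[a/2,b]$, $p\in\Omega$ and $z=P_C(x-\mu Ax+e)$. Then*
$$\|z-p\|^2\le\|x-p\|^2-c\|x-z\|^2+2\langle e,z-p\rangle,\tag{2.1}$$
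$$\|Sz-Rx\|\le\|x-z\|+\|e\|.\tag{2.2}$$
*Moreover, $F(R)=\Omega$.*

*Proof.* Put $d=Ax-Ap$. The characterization of $z$ and the inequality $\langle Ap,z-p\rangle\ge0$ give
$$\langle x-z+e,z-p\rangle\ge\mu\langle d,z-p\rangle\ge\mu\big(\alpha\|d\|^2-\|d\|\|x-z\|\big)\ge-\frac b{4\alpha}\|x-z\|^2.$$
Since $2\langle x-z,z-p\rangle=\|x-p\|^2-\|x-z\|^2-\|z-p\|^2$, this is (2.1).

By (i) with $\theta=a/(2\mu)\le1$,
$$z=P_C\Big[x-\frac a2Ax+(1-\theta)(z-x)+\theta e\Big].$$
Hence $\|z-Tx\|\le\|x-z\|+\|e\|$, which implies (2.2).

By (ii), $\Omega\subset F(R)$. If $x=Rx$, then $x\in C$, and (2.1) gives
$$\|x-p\|^2\le\|Tx-p\|^2\le\|x-p\|^2-c\|x-Tx\|^2.$$
Thus $Tx=x$, and then $Sx=x$, so $x\in\Omega$. ∎

The next lemma is Browder's theorem [2], with Halpern's argument [4].

**Lemma 2.2.** *Let $u\in H$. For each $s>0$ there is $q_s\in H$ with $q_s-Rq_s=s(u-q_s)$. As $s\downarrow0$, $q_s$ converges strongly to the unique point $P_\Omega u$ of $\Omega$ nearest to $u$.*

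*Proof.* Take for $q_s$ the fixed point of the contraction $q\mapsto(su+Rq)/(1+s)$. Let $q_0$ be any point of $\Omega=F(R)$, and put $v_s=q_s-u$ for $s\ge0$. Since $R$ is nonexpansive, $I-R$ is monotone. So for $0\le t<s$,
$$0\ge\langle sv_s-tv_t,v_s-v_t\rangle\ge(s-t)\langle v_s,v_s-v_t\rangle,$$
and therefore
$$\|v_s\|^2+\|q_s-q_t\|^2\le\|v_t\|^2.$$
Thus $\|v_s\|$ increases to a finite limit as $s\downarrow0$, and $q_s$ is Cauchy. Its limit $p$ is fixed by $R$, because $sv_s\to0$. Taking $t=0$ gives $\|p-u\|^2+\|p-q_0\|^2\le\|q_0-u\|^2$ for every $q_0\in\Omega$. ∎

We can now prove (1.3).

**Lemma 2.3.** *Let $u\in H$, $p=P_\Omega u$, $\rho\ge0$ and $\varepsilon>0$. For all small $s>0$, the function $\varphi(x)=\|x-q_s\|^2/s$ satisfies (1.3) whenever $\|x-p\|\le\rho$.*

*Proof.* Write $q=q_s$. Since $Rx-Rq=(Rx-q)+s(u-q)$,
$$\|x-q\|^2\ge\|Rx-Rq\|^2\ge\|Rx-q\|^2+2s\langle u-q,Rx-q\rangle.$$
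That is, $2\langle u-q,Rx-q\rangle\le\varphi(x)-\varphi(Rx)$. As $s\downarrow0$, the left side tends to $2\langle u-p,Rx-p\rangle$ uniformly in $x$, because $q\to p$ and $\|Rx-p\|\le\rho$. ∎

**Lemma 2.4** (cf. [16]). *Let $\gamma_n\in[0,1]$ with $\sum\gamma_n=\infty$, and let $\sigma_n\ge0$ with $\sum\sigma_n<\infty$. If real numbers $E_n$ satisfy*
$$E_{n+1}\le(1-\gamma_n)E_n+\gamma_n(\varepsilon+o(1))+\sigma_n,$$
*then $\limsup E_n\le\varepsilon$.*

*Proof.* For $\eta>\varepsilon$, the numbers $D_n=E_n-\eta+\sum_{k\ge n}\sigma_k$ satisfy $D_{n+1}\le(1-\gamma_n)D_n$ for large $n$. Since $\sum\gamma_n=\infty$, we get $\limsup D_n\le0$. ∎

## 3. MAIN RESULTS

The following hypotheses are in force in this section.

(a) $C$ is a nonempty closed convex set in a real Hilbert space $H$.

(b) $S:C\to C$ is nonexpansive, $A:C\to H$ is $\alpha$-inverse-strongly monotone, and $\Omega=F(S)\cap VI(C,A)\ne\emptyset$.

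(c) $\lambda_n\in[a,b]\subset(0,2\alpha)$, $\alpha_n,\beta_n\in[0,1]$ and $\alpha_n\to0$. The numbers $\gamma_n=\alpha_n(1-\beta_n)$ satisfy $\sum\gamma_n=\infty$, and one of the following holds:

- (D1) $\beta_n>0$ for large $n$, and $\alpha_n/\beta_n\to0$;
- (D2) $|\alpha_{n+1}-\alpha_n|\le o(\gamma_n)+\sigma_n$, where $\sigma_n\ge0$ and $\sum\sigma_n<\infty$.

These include every case of [17]. Indeed, under (1.2) the ratio $\gamma_n/\alpha_n$ is eventually bounded away from zero. So $\sum\gamma_n=\infty$, (C1) implies (D1), and each of (C2) and (C3) implies (D2).

**Algorithm 3.1** ([17]). Choose $u\in H$ and $x_0\in C$, and set
$$x_{n+1}=\beta_nx_n+(1-\beta_n)P_C\big[\alpha_nu+(1-\alpha_n)SP_C(x_n-\lambda_nAx_n)\big].\tag{3.1}$$

**Theorem 3.2.** *Under (a)–(c), the sequence (3.1) converges strongly to $P_\Omega u$. For $u=0$, the limit is the element of $\Omega$ of minimum norm.*

*Proof.* Let $p=P_\Omega u$. Replacing $C,S,A,u,x_n$ by $C-p$, $S(\cdot+p)-p$, $A(\cdot+p)$, $u-p$, $x_n-p$, we may assume that $p=0$. Dropping finitely many terms, we may assume that $\alpha_n\le1/2$. Let $B$ be the closed ball about $0$ of radius $\rho=\max\{\|u\|,\|x_0\|\}$.

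Fix $\varepsilon>0$ and take $\varphi$ from Lemma 2.3. It is convex, and on $B$ it is bounded and has a Lipschitz constant $L$. Constants in $O(\cdot)$ may depend on $\varepsilon$, but not on $n$.

Put
$$z_n=P_C(x_n-\lambda_nAx_n),\qquad y_n=P_C[\alpha_nu+(1-\alpha_n)Sz_n],\qquad r_n=\|x_n-z_n\|.$$
By (2.1), $\|Sz_n\|^2\le\|z_n\|^2\le\|x_n\|^2-cr_n^2$. In particular $\|y_n\|\le\alpha_n\|u\|+(1-\alpha_n)\|x_n\|$, so by induction $x_n$, $y_n$, $Sz_n$ and $Rx_n$ lie in $B$. Expanding the square in $\|y_n\|^2\le\|\alpha_nu+(1-\alpha_n)Sz_n\|^2$ gives
$$\|y_n\|^2\le(1-\alpha_n)\|x_n\|^2-\frac c2r_n^2+2\alpha_n\langle u,Sz_n\rangle+O(\alpha_n^2).$$
We have $\|Sz_n-Rx_n\|\le r_n$ by (2.2), and $\|y_n-Sz_n\|\le2\rho\alpha_n$ because $Sz_n\in C$. So (1.3) yields
$$2\langle u,Sz_n\rangle\le\varepsilon+\varphi(x_n)-\varphi(y_n)+O(r_n+\alpha_n).$$
For any constant $K$ we have $K\alpha_nr_n-\frac c2r_n^2\le K^2\alpha_n^2/(2c)$. Hence the last two displays give
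$$\|y_n\|^2\le(1-\alpha_n)\|x_n\|^2+\alpha_n\big[\varepsilon+\varphi(x_n)-\varphi(y_n)+O(\alpha_n)\big].\tag{3.2}$$
Since $x_{n+1}=\beta_nx_n+(1-\beta_n)y_n$, identity (iv) turns this into
$$\begin{aligned}\|x_{n+1}\|^2\le{}&(1-\gamma_n)\|x_n\|^2+\gamma_n(\varepsilon+o(1))\\&+\gamma_n[\varphi(x_n)-\varphi(y_n)]-\beta_n(1-\beta_n)\|x_n-y_n\|^2.\end{aligned}\tag{3.3}$$

**Case 1: (D1) holds.** For large $n$, the second line of (3.3) is at most
$$(1-\beta_n)\big(L\alpha_n\|x_n-y_n\|-\beta_n\|x_n-y_n\|^2\big)\le\gamma_n\frac{L^2\alpha_n}{4\beta_n}=o(\gamma_n).$$
So Lemma 2.4 applies to $E_n=\|x_n\|^2$.

**Case 2: (D2) holds.** By convexity of $\varphi$, the second line of (3.3) is at most $\alpha_n[\varphi(x_n)-\varphi(x_{n+1})]$. Put
$$E_n=\|x_n\|^2+\alpha_n\varphi(x_n).$$
Then $E_n=\|x_n\|^2+o(1)$, and (3.3) becomes
$$E_{n+1}\le(1-\gamma_n)E_n+\gamma_n(\varepsilon+o(1))+(\alpha_{n+1}-\alpha_n)\varphi(x_{n+1}).$$
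The last term is at most $o(\gamma_n)+O(\sigma_n)$, so Lemma 2.4 applies again.

In both cases $\limsup\|x_n\|^2\le\varepsilon$. As $\varepsilon$ was arbitrary, $x_n\to0$. ∎

**Remark 3.3.** For $u\in C$ and $\beta_n=0$, (3.1) is the scheme (1.1). Thus, under (a) and (b), (1.1) converges strongly whenever $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\sum|\alpha_{n+1}-\alpha_n|<\infty$ and $\lambda_n\in[a,b]\subset(0,2\alpha)$. The further assumption $\sum|\lambda_{n+1}-\lambda_n|<\infty$ of [5] is not needed.

For the second algorithm, only boundedness and (3.2) have to be checked.

**Algorithm 3.4** ([17]). Choose $u\in H$ and $x_0\in C$, and set
$$x_{n+1}=\beta_nx_n+(1-\beta_n)SP_C\big[\alpha_nu+(1-\alpha_n)(x_n-\lambda_nAx_n)\big].\tag{3.4}$$

**Theorem 3.5.** *Under (a)–(c), the sequence (3.4) converges strongly to $P_\Omega u$. For $u=0$, the limit is the element of $\Omega$ of minimum norm.*

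*Proof.* Make the same normalizations, and choose $B$, $\varepsilon$ and $\varphi$ as before. Now put
$$z_n=P_C[\alpha_nu+(1-\alpha_n)(x_n-\lambda_nAx_n)],\qquad y_n=Sz_n,\qquad r_n=\|x_n-z_n\|.$$
By (ii), $0=P_C[(1-\alpha_n)(0-\lambda_nA0)]$. So (iii) gives $\|y_n\|\le\|z_n\|\le\alpha_n\|u\|+(1-\alpha_n)\|x_n\|$, and $x_n$, $y_n$, $Rx_n$ lie in $B$.

Apply Lemma 2.1 with $\mu=(1-\alpha_n)\lambda_n$ and $e=\alpha_n(u-x_n)$. It gives $\|y_n-Rx_n\|\le r_n+2\rho\alpha_n$ and
$$\begin{aligned}\|y_n\|^2&\le\|x_n\|^2-cr_n^2+2\alpha_n\langle u-x_n,z_n\rangle\\&\le(1-\alpha_n)\|x_n\|^2-cr_n^2+2\alpha_n\langle u,x_n\rangle+4\rho\alpha_nr_n.\end{aligned}$$
With $\psi=\varphi+2\langle u,\cdot\rangle$, inequality (1.3) gives
$$2\langle u,x_n\rangle\le\varepsilon+\psi(x_n)-\psi(Rx_n)\le\varepsilon+\psi(x_n)-\psi(y_n)+O(r_n+\alpha_n).$$
Absorbing the terms $O(\alpha_nr_n)$ as before, we obtain (3.2) with $\psi$ in place of $\varphi$. The function $\psi$ is also convex, and bounded and Lipschitz on $B$, and again $x_{n+1}=\beta_nx_n+(1-\beta_n)y_n$. The argument following (3.2) therefore applies unchanged, and $x_n\to0$. ∎

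**Remark 3.6.** The requirement "(D1) or (D2)" cannot simply be omitted from (c). Take $H=C=\mathbb R$, $A=0$, $S=-I$, $u=1$, $x_0=-1$, $\beta_n=0$, $\alpha_{2k}=1/(k+2)$ and $\alpha_{2k+1}=0$. All the other hypotheses hold, but (3.1) gives $x_n=(-1)^{n+1}$.

Taking $S=I$ recovers [17, Corollaries 3.7 and 3.8] under the weaker hypothesis (c).

**Corollary 3.7.** *Assume (a) and (c), and let $A:C\to H$ be $\alpha$-inverse-strongly monotone with $VI(C,A)\ne\emptyset$. Then the sequences (3.1) and (3.4) with $S=I$ converge strongly to $P_{VI(C,A)}u$. For $u=0$, the limit is the minimum-norm solution of the variational inequality.*
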